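# On the Iteration Complexity of the Stochastic Gradient ADMM: a Primal Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Jiang and Zhang showed that the stochastic gradient ADMM converges at the rate $O(1/\sqrt N)$ in objective value and constraint violation. We give a short proof of their theorem, with the same assumptions, stepsizes and constants. It has two independent parts. First, the values of the augmented Lagrangian along the iterates have an average that dominates the error at the averaged point, whatever the primal steps may be. Second, these values obey the usual one-step estimate of stochastic gradient descent. No auxiliary multiplier, primal-dual metric or estimate of a cross term between the blocks is needed. The argument also covers coupled objectives and the variant with gradient steps in both blocks.

**Keywords:** ADMM, augmented Lagrangian, stochastic gradient, iteration complexity.

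**Mathematics Subject Classification:** 90C15, 90C25, 68Q25.

## 1 Introduction

This paper concerns the two-block convex program

$$\begin{array}{ll}\min & h(u):=f(x)+g(y)\\ \text{s.t.} & r(u):=Ax+By-b=0,\\ & u=(x,y)\in\mathcal X\times\mathcal Y.\end{array}\tag{1}$$

The sets $\mathcal X\subseteq\mathbf R^{n_x}$ and $\mathcal Y\subseteq\mathbf R^{n_y}$ are closed and convex, $f$ and $g$ are convex, and $f$ has an $L$-Lipschitz gradient on $\mathcal X$. We fix an optimal solution $u^*=(x^*,y^*)$. For $\gamma>0$, the augmented Lagrangian is

$$\mathcal L_\gamma(u,\lambda)=h(u)-\lambda^\top r(u)+\frac\gamma2\|r(u)\|^2=h(u)+\frac{\|\lambda-\gamma r(u)\|^2-\|\lambda\|^2}{2\gamma}.\tag{2}$$

When $\nabla f$ can only be sampled, the alternating direction method of multipliers (ADMM) cannot minimize $\mathcal L_\gamma$ in $x$. Gao, Jiang and Zhang [3] take one projected stochastic gradient step instead, and call the resulting method the SGADM. Their main result, [3, Theorem 2.2], is an explicit $O(1/\sqrt N)$ bound on its expected error after $N$ iterations.

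The usual proofs of such bounds work in the primal-dual space. Following He and Yuan [5], the proof in [3] introduces a variational inequality, an auxiliary multiplier and three block matrices. The textbook proof for the deterministic case [1, Chapter 15] also uses the auxiliary multiplier. Ouyang, He and Gray [9], who treat a related stochastic method, control the cross term between the blocks by an identity with four squares. The shortest treatment known to us is that of Lu and Yang [7]. They identify the iteration with a proximal point step in a suitable primal-dual seminorm, after which four lines suffice. Their seminorm is fixed and their inexact version sums the norms of the errors, so varying stepsizes and persistent noise would require further argument.

Closest to our proof is the framework of Sabach and Teboulle [10], which separates the primal step from the multiplier step. Its primal inequality, [10, (3.3)], includes a negative multiple of $\|r(u^{k+1})\|^2$, and is verified for each method using the structure of the constraint. Our observation is that the SGADM theorem does not need this term, and that without it the primal inequality has nothing to do with constraints. It holds for a general convex function that is smooth in $x$, and follows by adding four standard inequalities. Table 1 shows what is saved.

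| Task | Proof in [3] | This paper |
|---|---|---|
| One iteration | Variational inequality at an auxiliary point | Gradient estimate for $\mathcal L_\gamma(\cdot,\lambda^k)$ |
| Interaction of the blocks | Factorization $Q_k=M_kP$ and a bound on $2M_kP-P^\top M_kP$ | Not needed |
| Passage to the average | Skew-symmetry, Jensen's inequality, supremum over multipliers | Identity (2), Jensen's inequality, a scalar quadratic |

Table 1: The ingredients of the two proofs.

The individual ideas have precedents. Telescoping $\|\lambda^k\|^2$ is the drift-plus-penalty technique; see Yu and Neely [12]. Malitsky [8] bounds a penalty function with parameter proportional to $N$ at the averaged iterate of the primal-dual hybrid gradient method, and such a quantity also appears in [10]. Chambolle and Pock [2] treat a sweep through two quadratically coupled blocks as a single descent step. Tran-Dinh and Zhu [11] linearize the penalty at the intermediate point of a sweep in their accelerated schemes. The handling of the noise is that of Lan [6], as in [3], and the summation by parts is that of Zinkevich [13]. Our contribution is to combine these ideas so that the primal-dual algebra disappears. No result of the cited papers is used in the proofs.

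Section 2 treats the SGADM, and Section 3 the method with two gradient steps. The one-step estimates are verified in Section 4. The complete proof of the main theorem consists of Lemma 2.1, the summation in Section 2.1.2, and Section 4.1.

## 2 The Stochastic Gradient ADMM

We have access to $f$ through an oracle $G$ such that, for every $x\in\mathcal X$,

$$\mathsf E[G(x,\xi)]=\nabla f(x),\qquad \mathsf E\big[\|G(x,\xi)-\nabla f(x)\|^2\big]\le\sigma^2.\tag{3}$$

Let $\xi^1,\xi^2,\dots$ be independent samples, let $H\succeq0$, and write $\|v\|_H^2=v^\top Hv$. The projection onto $\mathcal X$ is denoted by $[\,\cdot\,]_{\mathcal X}$. As in [3], the $y$-subproblem below is assumed solvable, so that the iterates are well-defined random vectors.

> **The SGADM [3]**
>
> Choose $x^0\in\mathcal X$, $y^0\in\mathcal Y$ and $\lambda^0$. For $k=0,1,\dots$, compute
>
> $y^{k+1}\in\arg\min_{y\in\mathcal Y}\ \mathcal L_\gamma\big((x^k,y),\lambda^k\big)+\frac12\|y-y^k\|_H^2$,
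>
> $x^{k+1}=\big[x^k-\alpha_k\big(G(x^k,\xi^{k+1})-A^\top\lambda^k+\gamma A^\top r(x^k,y^{k+1})\big)\big]_{\mathcal X}$,
>
> $\lambda^{k+1}=\lambda^k-\gamma\, r(x^{k+1},y^{k+1})$.

### 2.1 Analysis of the Convergence Rate

#### 2.1.1 Notation and a Preliminary Lemma

Put $u^k=(x^k,y^k)$ and fix $\rho>0$. Define

$$\bar u_N=(\bar x_N,\bar y_N)=\frac1N\sum_{k=1}^Nu^k,\qquad \delta_{k+1}=G(x^k,\xi^{k+1})-\nabla f(x^k),$$

$$D_x=\sup_{x,x'\in\mathcal X}\|x-x'\|,\qquad D_y=\sup_{y,y'\in\mathcal Y}\|y-y'\|_H,\qquad D_\lambda=\sup_{\|\lambda\|\le\rho}\|\lambda-\lambda^0\|=\rho+\|\lambda^0\|.$$

The multiplier update is used only in the following lemma.

**Lemma 2.1** *Let $u^1,\dots,u^N\in\mathcal X\times\mathcal Y$ be arbitrary, and let $\lambda^{k+1}=\lambda^k-\gamma r(u^{k+1})$. Then*

$$\frac1N\sum_{k=0}^{N-1}\mathcal L_\gamma(u^{k+1},\lambda^k)\ \ge\ \mathcal L_{N\gamma}(\bar u_N,\lambda^0)\ \ge\ h(\bar u_N)+\rho\|r(\bar u_N)\|-\frac{D_\lambda^2}{2N\gamma}.\tag{4}$$

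*Proof.* Since $r$ is affine, $\lambda^N=\lambda^0-N\gamma\,r(\bar u_N)$. By the last expression in (2), the first two members of (4) are therefore

$$\frac1N\sum_{k=1}^Nh(u^k)+\frac{\|\lambda^N\|^2-\|\lambda^0\|^2}{2N\gamma}\qquad\text{and}\qquad h(\bar u_N)+\frac{\|\lambda^N\|^2-\|\lambda^0\|^2}{2N\gamma}.$$

The first inequality is thus the convexity of $h$. For the second, put $t=\|r(\bar u_N)\|$. Then

$$\mathcal L_{N\gamma}(\bar u_N,\lambda^0)-h(\bar u_N)-\rho t\ \ge\ \frac{N\gamma}2t^2-D_\lambda t\ \ge\ -\frac{D_\lambda^2}{2N\gamma}.\qquad\square$$

#### 2.1.2 The Complexity Bound for the SGADM

**Theorem 2.2** (Gao, Jiang and Zhang [3, Theorem 2.2]) *Assume (3). Let $C>0$ satisfy $CI\succeq\gamma A^\top A+LI$, and run the SGADM with $\alpha_k=1/(\eta_k+C)$, where $\eta_k=\sqrt{k+1}$. Then, for all $N\ge1$ and $\rho>0$,*

$$\mathsf E\big[h(\bar u_N)-h(u^*)+\rho\|A\bar x_N+B\bar y_N-b\|\big]\le\frac{\sigma^2}{\sqrt N}+\frac{D_x^2}{2\sqrt N}+\frac1{2N}\Big(D_y^2+\frac1\gamma D_\lambda^2+CD_x^2\Big).\tag{5}$$

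By Lemma 2.1, it suffices to bound $\mathcal L_\gamma(u^{k+1},\lambda^k)$ from above. The condition on $C$ ensures that $\nabla_x\mathcal L_\gamma$ is $C$-Lipschitz in $x$, and this leads to the familiar estimate for a stochastic gradient step. It is proved in Section 4.1.

**Proposition 2.3** *Let $C$ be as above, and let $\alpha_k=1/(\eta_k+C)$ with any $\eta_k>0$. On every sample path,*

$$\begin{aligned}\mathcal L_\gamma(u^{k+1},\lambda^k)-h(u^*)\le{}&\frac{\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2}{2\alpha_k}+\frac{\|y^k-y^*\|_H^2-\|y^{k+1}-y^*\|_H^2}{2}\\&+\delta_{k+1}^\top(x^*-x^k)+\frac{\|\delta_{k+1}\|^2}{2\eta_k}.\end{aligned}\tag{6}$$

**Proof of Theorem 2.2.** We may assume that $D_x$ and $D_y$ are finite. Sum (6) over $k=0,\dots,N-1$. The $y$-terms telescope to at most $D_y^2/2$. For the $x$-terms, put $a_k=\|x^k-x^*\|^2\in[0,D_x^2]$. Since $1/\alpha_k$ increases,

$$\sum_{k=0}^{N-1}\frac{a_k-a_{k+1}}{\alpha_k}\le\frac{a_0}{\alpha_0}+\sum_{k=1}^{N-1}\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)a_k\le\frac{D_x^2}{\alpha_{N-1}}=(\sqrt N+C)D_x^2.\tag{7}$$

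The point $x^k$ is bounded and independent of $\xi^{k+1}$. By (3), the terms $\delta_{k+1}^\top(x^*-x^k)$ have mean zero, and the last terms of (6) have total mean at most $\frac{\sigma^2}2\sum_{k=1}^Nk^{-1/2}\le\sigma^2\sqrt N$. Hence

$$\mathsf E\Big[\frac1N\sum_{k=0}^{N-1}\mathcal L_\gamma(u^{k+1},\lambda^k)\Big]-h(u^*)\le\frac{\sigma^2}{\sqrt N}+\frac{(\sqrt N+C)D_x^2+D_y^2}{2N},\tag{8}$$

and Lemma 2.1 gives (5). $\square$

We add three comments.

*The constant $D_\lambda$.* The statement in [3] defines $D_\lambda$ as $\sup_{\|\lambda\|\le\rho}\|\lambda-\lambda^0\|^2$ and then squares it again. This is a misprint: the passage from (26) to (28) in [3] yields the constant in (5). If $\rho+\|\lambda^0\|\ge1$, then (5) also implies the printed bound. Otherwise the printed bound can fail. Take $\mathcal X=\{0\}$, $\mathcal Y=[-1,1]$, $f=0$, $g(y)=y/4$, $B=\gamma=N=1$ and $\rho=1/2$, and let $A,b,H,\lambda^0,\sigma$ be zero. Then $y^1=-1/4$ and the left side of (5) is $1/16$, whereas the printed bound is $1/32$.

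*Exact gradients.* If $\delta_k\equiv0$, choose $\eta_k\equiv1$. Both distance terms in (6) now telescope, and Lemma 2.1 gives

$$h(\bar u_N)-h(u^*)+\rho\|r(\bar u_N)\|\le\frac1{2N}\Big(\|y^0-y^*\|_H^2+\frac1\gamma D_\lambda^2+(C+1)\|x^0-x^*\|^2\Big).$$

This implies the $O(1/N)$ bound [3, (32)], and it does not require bounded sets.

*Coupled objectives.* Replace $f(x)$ by a differentiable, jointly convex $f(x,y)$ such that $\nabla_xf(\cdot,y)$ is $L$-Lipschitz for each $y$, and let the oracle estimate $\nabla_xf(x^k,y^{k+1})$. The proofs of Lemma 2.1 and Proposition 2.3 apply unchanged. Since $(x^k,y^{k+1})$ is independent of $\xi^{k+1}$, so does the proof of (5). For earlier work on coupled objectives, see [4] and its references.

## 3 Stochastic Gradient Steps in Both Blocks

Suppose now that $\nabla g$ is also $L$-Lipschitz, and is sampled by an unbiased oracle $S(y,\zeta)$ with variance at most $\sigma_g^2$. The samples $(\xi^{k+1},\zeta^{k+1})$ are independent of the past. The stochastic gradient augmented Lagrangian method (SGALM) of [3] replaces the $y$-step of the SGADM by

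$$y^{k+1}=\big[y^k-\alpha_k\big(S(y^k,\zeta^{k+1})-B^\top\lambda^k+\gamma B^\top r(u^k)\big)\big]_{\mathcal Y}.\tag{9}$$

Assume that $CI\succeq\gamma A^\top A+LI$ and $CI\succeq\gamma B^\top B+LI$, and take $\eta_k$ and $\alpha_k$ as in Theorem 2.2. Put

$$\theta_{k+1}=S(y^k,\zeta^{k+1})-\nabla g(y^k),\qquad H_k=\alpha_k^{-1}I-\gamma B^\top B\succeq(\eta_k+L)I.$$

The following estimate is proved in Section 4.2.

**Proposition 3.1** *The SGALM satisfies (6) with $H_k$ in place of $H$, and with $\theta_{k+1}^\top(y^*-y^k)+\|\theta_{k+1}\|^2/(2\eta_k)$ added to the right side.*

**Theorem 3.2** ([3, Theorem 3.2]) *Let $\hat D_y$ be the Euclidean diameter of $\mathcal Y$. Under the assumptions of this section, the SGALM satisfies*

$$\mathsf E\big[h(\bar u_N)-h(u^*)+\rho\|r(\bar u_N)\|\big]\le\frac{\sigma^2+\sigma_g^2}{\sqrt N}+\frac{D_x^2+\hat D_y^2}{2\sqrt N}+\frac1{2N}\Big(CD_x^2+C\hat D_y^2+\frac1\gamma D_\lambda^2\Big).$$

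*Proof.* We may assume that both diameters are finite. Sum the inequality of Proposition 3.1 over $k$. We have $0\preceq H_k\preceq\alpha_k^{-1}I$ and $H_k-H_{k-1}=(\alpha_k^{-1}-\alpha_{k-1}^{-1})I$, so the summation by parts (7) applies to both blocks. The distance terms therefore total at most $\frac12(\sqrt N+C)(D_x^2+\hat D_y^2)$. As before, the terms linear in the noise have mean zero, and the quadratic ones have total mean at most $(\sigma^2+\sigma_g^2)\sqrt N$. Divide by $N$ and apply Lemma 2.1. $\square$

## 4 Appendix

Fix $k$. We write $x,y,\alpha,\eta$ for $x^k,y^k,\alpha_k,\eta_k$, and $x^+,y^+,\delta,\theta$ for $x^{k+1},y^{k+1},\delta_{k+1},\theta_{k+1}$.

### 4.1 Proof of Proposition 2.3

Let $s=\mathcal L_\gamma(\cdot,\lambda^k)-g$. We use only that $s$ is convex and differentiable, and that $\nabla_xs$ is Lipschitz in $x$ with constant $L+\gamma\|A^\top A\|\le C$. Let $d$ and $e$ be the partial gradients of $s$ in $x$ and in $y$ at the intermediate point $(x,y^+)$. The $x$-step then reads $x^+=[x-\alpha(d+\delta)]_{\mathcal X}$, and we have

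$$s(x^+,y^+)-s(x,y^+)\le d^\top(x^+-x)+\tfrac C2\|x^+-x\|^2,\tag{10}$$

$$s(x,y^+)-s(x^*,y^*)\le d^\top(x-x^*)+e^\top(y^+-y^*),\tag{11}$$

$$g(y^+)-g(y^*)\le\big(e+H(y^+-y)\big)^\top(y^*-y^+),\tag{12}$$

$$0\le\big(d+\delta+\alpha^{-1}(x^+-x)\big)^\top(x^*-x^+).\tag{13}$$

These are, in order, the quadratic upper bound for a function with Lipschitz gradient, the convexity of $s$, the optimality of $y^+$, and the optimality of the projection $x^+$. (For (12), compare $y^+$ with $y^++t(y^*-y^+)$ in the $y$-subproblem, use the convexity of $g$, divide by $t$ and let $t\downarrow0$.)

Add the four inequalities. The vectors $d$ and $e$ cancel, and $s(u^*)+g(y^*)=h(u^*)$ because $r(u^*)=0$. Thus

$$\begin{aligned}\mathcal L_\gamma(u^{k+1},\lambda^k)-h(u^*)\le{}&\alpha^{-1}(x^+-x)^\top(x^*-x^+)+(y^+-y)^\top H(y^*-y^+)\\&+\tfrac C2\|x^+-x\|^2+\delta^\top(x^*-x^+).\end{aligned}$$

Expand the first two terms by the cosine rule,

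$$2(v^+-v)^\top M(v^*-v^+)=\|v-v^*\|_M^2-\|v^+-v^*\|_M^2-\|v^+-v\|_M^2,$$

and bound the last by Young's inequality,

$$\delta^\top(x^*-x^+)\le\delta^\top(x^*-x)+\frac{\|\delta\|^2}{2\eta}+\frac\eta2\|x^+-x\|^2.$$

The multiples of $\|x^+-x\|^2$ cancel, since $\alpha^{-1}=\eta+C$. Dropping the term $-\frac12\|y^+-y\|_H^2$ leaves (6). $\square$

### 4.2 Proof of Proposition 3.1

Define $s,d,e$ as in Section 4.1. Of (10)–(13), only (12) is affected by the new $y$-step. Since $\nabla_ys(x,y)=e-\gamma B^\top B(y^+-y)$, the optimality of the projection (9) gives

$$0\le\big(\nabla g(y)+\theta+e+H_k(y^+-y)\big)^\top(y^*-y^+).$$

The smoothness and convexity of $g$ give

$$g(y^+)-g(y^*)\le\nabla g(y)^\top(y^+-y^*)+\tfrac L2\|y^+-y\|^2.$$

Their sum is (12) with $H=H_k$ and an additional term on the right. By Young's inequality and $H_k\succeq(\eta+L)I$, this term satisfies

$$\theta^\top(y^*-y^+)+\frac L2\|y^+-y\|^2\le\theta^\top(y^*-y)+\frac{\|\theta\|^2}{2\eta}+\frac12\|y^+-y\|_{H_k}^2.$$

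Now continue as in Section 4.1. The term dropped at the end of that proof cancels $\frac12\|y^+-y\|_{H_k}^2$. $\square$
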